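# Greedy Clique Covering Is an Asymptotically Optimal Online Linear Method for Index Coding on Undirected Random Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Matrix completion methods for index coding are meant to find shorter codes than greedy clique covering when each of $n$ users caches each packet with probability $p$. We prove that, for symmetric caches and fixed $p$, no online linear method does so to first order. Every such method needs $(1-o(1))\,n/\log_{1/p}n$ transmissions, whatever its field, block length and running time, although codes of half this length exist. The result covers methods that complete the matrix one row and column at a time, and encoders that fix one packet at a time in an adaptive order. For the latter we give an exact inequality for every $n$ and $p$, and show that any constant-factor improvement requires $\Omega(n\log n)$ bits of advance information. The lower bounds also hold for independent caches, where they are tight within a factor of two. For non-linear online encoders with reversible updates we prove a lower bound of order $\sqrt n$. Methods that read the whole instance before fixing anything are not covered.**

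***Index Terms*—Coded caching, greedy coloring, index coding, matrix completion, online algorithms, random graphs.**

## I. Introduction

In index coding [1], a server holds packets $X_1,\dots,X_n$. User $i$ requests $X_i$ and has some of the other packets in its cache. The server looks for the shortest broadcast from which every user can recover its request. The length of the broadcast, measured in packets, is called the rate.

The simplest scheme is clique covering. A clique is a group of users who all hold each other's packets, and it is served by the sum of these packets. General linear codes can do better. For example, place five users on a cycle and let each one hold the packets of its two neighbors. A clique cover needs three transmissions. If $X_j$ is split into halves $a_j,b_j$, the five sums $a_j+b_{j+1}$ (indices modulo 5) serve everybody at rate $5/2$.

Linear codes correspond to matrix completions [2]. Let each packet consist of $\ell$ symbols of a field $\mathbb F$. The best linear rate is

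$$\min\ \tfrac1\ell\operatorname{rank}(\mathbf M)\quad\text{s.t.}\quad \mathbf M_{ii}=\mathbf I_\ell,\quad \mathbf M_{ij}=\mathbf 0\ \text{ if } j\ne i\text{ and user } i\text{ lacks }X_j, \tag{1}$$

where $\mathbf M$ is an $n\times n$ array of $\ell\times\ell$ blocks. Huang and El Rouayheb [3] applied alternating projection (AP) to (1) with $\ell=1$, and reported savings over graph coloring on random instances. Asadi, Aziznejad, Amerimehr and Amini [4] gave a faster variant (QRS) so that more users could be handled. This raises the question of which linear methods keep an advantage over greedy clique covering as $n$ grows.

We consider two random models, with $0<p<1$ and $q=1-p$.

- In the *undirected model*, each pair of users holds each other's packets with probability $p$, independently over pairs.
- In the *directed model*, used in [4], each user holds each other packet independently with probability $p$.

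Put $L=\log_{1/p}n$. In the undirected model with fixed $p$, greedy covering has rate $(1+o(1))n/L$ [5], and the best cover has rate $(1+o(1))n/(2L)$ [6], both with high probability. Whether an efficient algorithm can reduce this factor of two is a question going back to Karp [7]. For the problem of finding one clique, online algorithms cannot do so; see [8] for a strong form of this statement.

Such results do not apply to linear codes, which need not come from cliques. Following [9], Golovnev, Regev and Weinstein [10] and Alon, Balla, Gishboliner, Mond and Mousset [11] proved that scalar codes ($\ell=1$) need rate $\Omega(n/L)$. The bound in [11] is $n/(80L)$. These proofs count matrices or zero patterns, and the counts deteriorate as $\ell$ grows. We know of no lower bound of this order for unrestricted $\ell$. Nor do we know of a polynomial lower bound in these models for non-linear codes, which can be much shorter than scalar linear ones on other instances [12].

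We make three contributions.

1. We show that $n/L$ is the asymptotically optimal rate of online linear methods in the undirected model, for every field and block length (Theorems 1 and 3).
2. For encoders that fix one packet at a time, we determine the best probability of beating this rate, up to a factor $e^{O(n)}$ (Theorem 2).
3. We give a polynomial lower bound for reversible non-linear online encoders (Theorem 4).

The main tool is a quantity attached to each waiting user, which no choice of encoding can increase in expectation. It is defined through a chain of subspaces modeled on the forest decomposition of Nagamochi and Ibaraki [13]. The underlying fact that a random sample spans a matroid with many disjoint bases is due to Karger [14]. Theorem 3 uses a subspace version of Edmonds' matroid partition formula [15], and Theorem 4 uses conditionally independent copies, as in [16].

Section II defines the algorithms and proves two lemmas. Section III states the theorems, and Section IV compares them with greedy covering. Section V concludes the paper. The theorems are proved in the appendix.

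## II. Algorithms

All algorithms may be randomized and may use unlimited computation. The field and the block length are arbitrary, and are chosen before any cache is seen.

Dimensions are measured in packets, so $\dim$ denotes the usual dimension divided by $\ell$. For subspaces $A$ and $S$, write

$$d(A|S)=\dim(A+S)-\dim S .$$

This quantity increases with $A$, decreases with $S$, and satisfies

$$d(A+B|S)=d(B|S)+d(A|S+B). \tag{2}$$

### A. Sequential encoders

A linear code of rate $r$ broadcasts $\sum_j\mathbf G_jX_j$, which lies in a space $E$ of dimension $r$. Let $V_j\subseteq E$ be the column space of $\mathbf G_j$. Let $S_i^*$ be the sum of the $V_j$, $j\neq i$, whose packets user $i$ lacks. This user can recover

$$\delta_i=d(V_i|S_i^*)\le1$$

of its packet, and it decodes exactly when $\delta_i=1$. We call $g=\frac1r\sum_i\delta_i$ the *gain*. If all users decode, then $g=n/r$.

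A *sequential encoder* is any procedure of the following form.

**Algorithm 1** Sequential encoder

```
input : n, p, a space E of dimension r
mark every user as waiting
while some user is waiting do
    choose a waiting user j and a subspace V_j of E,
        using everything observed so far
    remove j from the waiting users
    observe which users hold X_j
end
```

The order is adaptive, and the decoders may be chosen at the end. Greedy covering is a sequential encoder, and so is DSATUR [17] with random tie-breaking. An encoder that enlarges $E$ as it proceeds, keeping the earlier $V_j$, is also covered: identify the span used so far with a subspace of $E$, and put all remaining $V_j=0$ if that span would exceed dimension $r$.

To analyze such an encoder, we maintain *layers*

$$E=F_0\supseteq F_1\supseteq F_2\supseteq\cdots .$$

Initially $F_l=0$ for $l\ge1$. When a subspace $V$ is chosen, all layers are updated simultaneously by

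$$F_l^+=F_l+(V\cap F_{l-1}),\qquad l\ge1. \tag{3}$$

The layers remain nested, and $F_l=0$ for $l>n$. For subspaces $A,S\subseteq E$, define

$$w(A|S)=d(A|S)+q\sum_{l\ge1}p^{-l}\,d(A\cap F_l|S). \tag{4}$$

For a waiting user $i$, let $S_i$ be the sum of the subspaces chosen so far whose packets it lacks. Its *wealth* is $W_i=w(E|S_i)$, which is initially $r$. Lemma 1 shows that each step is at best a fair bet for this user.

**Lemma 1.** *Suppose that $V$ is chosen for packet $X_j$ while user $i\ne j$ is waiting. Put $a=w(V|S_i)$, computed before the update. If user $i$ lacks $X_j$, then $W_i^+\le W_i-a$. If it holds $X_j$, then $W_i^+\le W_i+(q/p)a$.*

*Proof.* Write $S=S_i$ and $h_l=d(V\cap F_l|S)$. If the user lacks $X_j$, then $S^+=S+V$. For every $l\ge0$, (2) gives

$$d(F_l^+|S+V)=d(F_l|S+V)\le d\big(F_l\,|\,S+(V\cap F_l)\big)=d(F_l|S)-h_l .$$

Summing with the weights in (4) proves the first claim.

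If the user holds $X_j$, then $S^+=S$ and the term $d(E|S)$ is unchanged. For $l\ge1$,

$$d(F_l^+|S)-d(F_l|S)=d(V\cap F_{l-1}|S+F_l)\le d\big(V\cap F_{l-1}\,|\,S+(V\cap F_l)\big)=h_{l-1}-h_l .$$

The wealth therefore grows by at most

$$q\sum_{l\ge1}p^{-l}(h_{l-1}-h_l)=\frac qp\Big(h_0+q\sum_{l\ge1}p^{-l}h_l\Big)=\frac qp\,a. \qquad\square$$

We freeze the wealth of user $i$ when it is selected, before the layers are updated, and denote this value by $\overline W_i$. Lemma 2 shows that serving many users requires large wealths.

**Lemma 2.** *In every run there are numbers $z_{i,l}\ge0$, for $1\le i\le n$ and $l\ge0$, such that*

$$\sum_l z_{i,l}\ge\delta_i,\qquad \sum_l p^{-l}z_{i,l}\le\overline W_i,\qquad \sum_i z_{i,l}\le r .$$

*Moreover, $\sum_lz_{i,l}\le1$.*

*Proof.* At the moment when $i$ is selected, put $h_l=d(V_i\cap F_l|S_i)$ and $z_{i,l}=h_l-h_{l+1}$. The sum over $l$ is $d(V_i|S_i)$. It lies between $\delta_i$ and $1$, because $S_i\subseteq S_i^*$. Summation by parts gives

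$$\sum_lp^{-l}z_{i,l}=w(V_i|S_i)\le w(E|S_i)=\overline W_i .$$

Finally, (2) and (3) give

$$z_{i,l}\le\dim(V_i\cap F_l)-\dim(V_i\cap F_{l+1})=\dim F_{l+1}^+-\dim F_{l+1}.$$

These increments of $\dim F_{l+1}$ add up to at most $r$. □

### B. Online matrix completion

An *online completion* receives the users in the order $1,\dots,n$. At time $t$ it knows the side information among the first $t$ users. It then fills block row $t$ and block column $t$ of the leading $t\times t$ part of the matrix in (1), and never changes these entries. Its rate $r=\operatorname{rank}(\mathbf M)/\ell$ is a random variable.

This class needs a separate argument. A new row may create a transmission that involves earlier packets, which a sequential encoder cannot do.

### C. Non-linear online encoders

Let the packets be independent and uniform over a finite alphabet of size $Q\ge2$. A *reversible online encoder* has a state set of size at most $Q^r$ and a fixed initial state $Y_0$. At time $t$ it knows the side information among the first $t$ users, and chooses a permutation $\pi_{t,x}$ of the states for each packet value $x$. It sets

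$$Y_t=\pi_{t,X_t}(Y_{t-1}),$$

and finally broadcasts $Y_n$. This includes products $\phi_1(X_1)\cdots\phi_n(X_n)$ of arbitrary functions, chosen online, with values in any finite group.

Here $\delta_i$ denotes the mutual information, in base $Q$, between $X_i$ and $Y_n$ given the packets cached by user $i$. It is computed for the realized side information and permutations. As before, $g=\frac1r\sum_i\delta_i$.

## III. Analysis of the Algorithms

For sequential encoders we need only two properties of the caches. Both refer to the observation made at the end of a step, conditioned on everything observed and chosen before it.

**H1:** each waiting user holds $X_j$ with probability at most $p$.

**H2:** these events are independent over the waiting users.

Both random models satisfy H1 and H2. In the undirected model this is because a pair of users is examined only when the first of the two is encoded.

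**Theorem 1.** *Under H1, for every $n$ and $p$, the gain of every sequential encoder satisfies*

$$\mathbb E\big[p^{-g}\big]\le1+\frac{nq}{p}. \tag{5}$$

*Hence $\mathbb P\big(g\ge\log_{1/p}(1+nq/p)+s\big)\le p^s$ for every $s\ge0$. In the undirected model, equality holds in (5) for the encoder that greedily builds a single clique.*

The next theorem concerns encoders that must serve every user. Put

$$\Pi(n,r)=\prod_{l=0}^{\lfloor n/r\rfloor-1}\min\{1,\,rp^l\}^{\,r}.$$

**Theorem 2.** *Under H1 and H2, a sequential encoder of rate $r$ lets all users decode with probability at most $2^n\,\Pi(n,r)$. In the undirected model, if $r$ is an integer dividing $n$, a sequential clique cover of rate $r$ succeeds with probability at least $e^{-2n}\,\Pi(n,r)$.*

**Theorem 3.** *In either random model, the rate of every online completion satisfies*

$$\mathbb E[r]\ge\frac{n}{L+3}.$$

*For fixed $p$, also $r\ge(1-o(1))\,n/L$ with probability $1-o(1)$.*

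**Theorem 4.** *In either random model, if $nq\ge1$, every reversible online encoder satisfies $\mathbb E[g]\le2\sqrt{n/q}$. In particular, if all users decode with probability at least $1/2$ over the side information and the encoder's choices, then $r\ge\sqrt{nq}/4$.*

The proofs are given in the appendix.

## IV. Comparison with Greedy Covering

In this section $p$ is fixed. For a constant $c>1$ and $r=n/(cL)$, we have $\ln r=(1+o(1))\ln n$, and so

$$-\ln\Pi(n,r)=r\sum_{l<\lfloor cL\rfloor}\max\Big\{0,\;l\ln\frac1p-\ln r\Big\}=\Big(\frac{(c-1)^2}{2c}+o(1)\Big)\,n\ln n. \tag{6}$$

Greedy covering is both a sequential encoder and an online completion. Combining its rate [5] with Theorems 1 and 3 gives the main conclusion.

**Corollary 1.** *In the undirected model with fixed $p$, the smallest rate at which sequential encoders or online completions serve all users with high probability is $(1+o(1))\,n/L$. This holds uniformly in the field and the block length, and greedy clique covering attains it.*

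By [6], these methods are therefore asymptotically at least a factor of two from the optimum.

The barrier survives a large amount of help. Suppose that an oracle sees all the caches and gives a sequential encoder $b$ bits before it starts. The oracle is then choosing among $2^b$ sequential encoders. A union bound, Theorem 2 and (6) give the following.

**Corollary 2.** *In either model, fix $p$ and $c>1$. If a sequential encoder with $b$ bits of advice serves all users at rate $n/(cL)$ with probability at least $1/2$, then*

$$b\ge\Big(\frac{(c-1)^2}{2c}-o(1)\Big)\,n\log_2n .$$

For instance, reaching the rate of the best clique cover in the undirected model takes at least $(\frac14-o(1))\log_2n$ bits per user. Writing down that cover takes about $\log_2n$ bits per user.

In the directed model, two users hold each other's packets with probability $p^2$. Greedy covering therefore has rate $(2+o(1))n/L$, which is twice our general lower bound. The gap closes for symmetric completions, such as Gram matrices. If $\mathbf M=\mathbf M^T$, an off-diagonal block can be nonzero only when its two users hold each other's packets. The proof of Theorem 3 then applies with $p^2$ in place of $p$.

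The table summarizes the first-order rates.

| Model and class | Lower bound | Greedy covering |
|---|---|---|
| Undirected, either linear class | $n/L$ | $n/L$ |
| Directed, symmetric online completion | $2n/L$ | $2n/L$ |
| Directed, either linear class | $n/L$ | $2n/L$ |

## V. Conclusion

For symmetric random caches of fixed density, online linear index coding has the same asymptotic rate as greedy clique covering. Neither larger fields, packet splitting nor unlimited computation changes this.

Three questions are not settled here. We do not know the optimal constant for general online linear methods in the directed model. We do not know whether reversible non-linear encoders can have rate $o(n/\log n)$. Finally, AP and QRS use the whole side-information pattern in every iteration, so our theorems do not bound their rates. The theorems do show that any first-order advantage of these methods in the undirected model would have to come from that global access.

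## Appendix

### Proof of Theorem 1

By Lemma 1 and H1, the conditional expected change of a waiting user's wealth in one step is at most $p\cdot(q/p)a-qa=0$. A frozen wealth does not change. Hence $\mathbb E[\overline W_i]\le r$ for every $i$.

Put $Z_l=\frac1r\sum_iz_{i,l}$. Lemma 2 gives

$$0\le Z_l\le1,\qquad\sum_lZ_l\ge g,\qquad\sum_lp^{-l}Z_l\le\frac1r\sum_i\overline W_i .$$

Under the first two constraints, $\sum_lp^{-l}Z_l$ is smallest when the lowest levels are filled first. For an integer $g$, this minimum is

$$\sum_{l<g}p^{-l}=\frac pq\,(p^{-g}-1).$$

Between consecutive integers the minimum is linear in $g$, while the right-hand side is convex. Thus, for every real $g\ge0$,

$$\frac pq\,(p^{-g}-1)\le\frac1r\sum_i\overline W_i .$$

Taking expectations proves (5), and Markov's inequality gives the tail bound.

For the case of equality, take $r=\ell=1$ and scan the users in order. A user joins the current clique if it holds all the packets of that clique, and otherwise gets the zero subspace. The gain is the final size of the clique. A clique of size $s$ grows with probability $p^s$, so each step increases the expectation of $p^{-s}$ by exactly $q/p$. □

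### Proof of Theorem 2

Consider the product

$$\Psi=\prod_i\Big(1+\frac{W_i}{r}\Big),$$

with frozen wealths for the users already selected. Given the past and the current choice, the new wealth of a waiting user depends only on whether it holds the current packet. By H2 the new factors are conditionally independent. By Lemma 1 and H1, none of them increases in conditional expectation. The final value of $\Psi$ therefore has expectation at most $2^n$.

Suppose that all users decode. Then $\sum_lz_{i,l}=1$ for every $i$. Put $c_l=\ln(1+p^{-l}/r)$. Lemma 2 and the concavity of the logarithm give

$$\ln\Psi\ge\sum_lc_l\sum_iz_{i,l}\ge r\sum_{l<\lfloor n/r\rfloor}c_l\ge-\ln\Pi(n,r).$$

The middle inequality holds because $c_l$ is positive and increasing, the total mass is $n$, and each level has mass at most $r$. Markov's inequality proves the upper bound.

For the lower bound, start with $r$ empty cliques and process the users in $n/r$ rounds of $r$ users. In round $l=0,1,\dots$, each user must join a clique that has not yet grown in that round. If $j$ such cliques remain, they are disjoint sets of size $l$. The user can join one of them with conditional probability

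$$1-(1-p^l)^j\ge(1-e^{-1})\min\{1,jp^l\}\ge e^{-1}\,\frac jr\,\min\{1,rp^l\}.$$

Since $r!/r^r\ge e^{-r}$, the round succeeds with probability at least $e^{-2r}\min\{1,rp^l\}^r$. Multiplying over the rounds finishes the proof. □

### Proof of Theorem 3

For a subspace $B\subseteq(\mathbb F^\ell)^t$, let $B|_j$ be its projection onto block $j$, and put

$$\operatorname{wt}(B)=\sum_j\dim B|_j .$$

We have $(B+B')|_j=B|_j+B'|_j$ and $(B\cap B')|_j\subseteq B|_j\cap B'|_j$. Therefore

$$\operatorname{wt}(B+B')+\operatorname{wt}(B\cap B')\le\operatorname{wt}(B)+\operatorname{wt}(B'). \tag{7}$$

For a real $k\ge0$, define

$$\mu_k(C)=\min_{B\subseteq C}\big[\operatorname{wt}(B)+k\dim(C/B)\big].$$

The minimum is attained, since only finitely many values occur.

**Lemma 3.** *Let $B$ attain $\mu_k(C)$. Let $N$ contain each block independently with probability $p$, and let $D$ consist of the vectors of $C$ that vanish outside $N$. Then $\mathbb E[d(D|B)]\le p^k\dim C$.*

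*Proof.* Give the blocks independent exponential clocks of rate one. Let $D_\tau$ consist of the vectors of $C$ that vanish on every block whose clock has rung by time $\tau$.

After clock $j$ rings, the projection of $D_\tau+B$ onto block $j$ equals $B|_j$. This ring therefore lowers $\dim(D_\tau+B)$ by at least

$$\dim(D_\tau+B)|_j-\dim B|_j,$$

evaluated just before the ring. This difference is zero for clocks that have already rung. Its sum over all $j$ is

$$\operatorname{wt}(D_\tau+B)-\operatorname{wt}(B)\ge k\,d(D_\tau|B),$$

by the minimality of $B$. Thus $f(\tau)=\mathbb E[d(D_\tau|B)]$ satisfies $f'\le-kf$ and $f(0)\le\dim C$. At $\tau=\ln(1/p)$, the space $D_\tau$ has the law of $D$. □

Fix a real $k\ge1$. Let $C_t$ be the row space of the leading $t\times t$ block submatrix, with $C_0=0$, and put $\Delta_t=\dim C_t-\dim C_{t-1}$. We consider one step, and write $C=C_{t-1}$ and $C^+=C_t$.

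Choose $B$ attaining $\mu_{k-1}(C)$, as a function of $C$ alone. Let $D$ consist of the vectors of $C$ supported on the packets held by user $t$, and put $e_t=d(D|B)$. The cache of user $t$ is independent of $C$, so Lemma 3 gives

$$\mathbb E[e_t]\le p^{k-1}\,\mathbb E[\dim C_{t-1}]\le p^{k-1}\,\mathbb E[r]. \tag{8}$$

We claim that

$$\mu_k(C^+)\ge\mu_k(C)+1-\Delta_t-e_t. \tag{9}$$

Let $\rho$ be the map that deletes block $t$. Earlier entries of the matrix are unchanged, so $\rho(C^+)\supseteq C$. Choose a subspace $C^0\subseteq C^+$ that $\rho$ maps bijectively onto $C$. It has codimension $\Delta_t$ in $C^+$. Let $B^+$ attain $\mu_k(C^+)$, and put

$$B'=\rho(B^+\cap C^0),\qquad s=d(B|B').$$

Then $\dim(C/B')\le\dim(C^+/B^+)$ and $\operatorname{wt}(B')\le\operatorname{wt}(B^+)-\dim B^+|_t$. Hence

$$\mu_k(C^+)\ge\operatorname{wt}(B')+k\dim(C/B')+\dim B^+|_t. \tag{10}$$

Let $U\subseteq C^+$ be spanned by block row $t$. Since $\mathbf M_{tt}=\mathbf I_\ell$, it has dimension one and projects injectively onto block $t$. The space $\rho(U\cap C^0)$ lies in $D$ and has dimension at least $1-\Delta_t$. Also,

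$$d(D|B')\le d(D|B)+d(B|B')=e_t+s .$$

The intersection of $\rho(U\cap C^0)$ with $B'$ therefore has dimension at least $1-\Delta_t-e_t-s$. Its preimage in $C^0$ lies in $U\cap B^+$, which gives

$$\dim B^+|_t\ge1-\Delta_t-e_t-s. \tag{11}$$

By (7) and the minimality of $B$,

$$\operatorname{wt}(B+B')-\operatorname{wt}(B')\le\operatorname{wt}(B)-\operatorname{wt}(B\cap B')\le(k-1)s .$$

Using $B+B'$ in the definition of $\mu_k(C)$, we obtain

$$\mu_k(C)\le\operatorname{wt}(B')+k\dim(C/B')-s. \tag{12}$$

Inequalities (10)–(12) prove (9).

Now sum (9) over $t$. Since $\mu_k(C_0)=0$, $\mu_k(C_n)\le kr$ and $\sum_t\Delta_t=r$, we get

$$n\le(k+1)\,r+\sum_te_t. \tag{13}$$

For $k=L+1$, (8) gives $\sum_t\mathbb E[e_t]\le\mathbb E[r]$, and the first assertion follows.

For the second assertion, take $k=1+\log_{1/p}(n\ln^2n)$, which is $(1+o(1))L$ for fixed $p$. Since $r\le n$, (8) gives $\sum_t\mathbb E[e_t]\le n/\ln^2n$. Hence $\sum_te_t\le n/\ln n$ with probability at least $1-1/\ln n$, and (13) finishes the proof. □

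### Proof of Theorem 4

Information quantities are in base $Q$. They are computed over the packets, for fixed side information and fixed choices of the encoder. The symbol $\mathbb E$ averages over these and over the auxiliary sets introduced below. We write $X_N=(X_j)_{j\in N}$.

Let $N\subseteq[n]$ contain each index independently with probability $p$, independently of everything else. Put

$$\eta_t=\mathbb E\big[I(X_t;Y_t\mid X_{N\cap[t-1]})\big].$$

By reversibility, the difference

$$H(Y_t\mid X_{N\cap[t]})-H(Y_{t-1}\mid X_{N\cap[t-1]})$$

is zero if $t\in N$, and equals $I(X_t;Y_t\mid X_{N\cap[t-1]})$ otherwise. Summing over $t$ gives

$$q\sum_t\eta_t\le r. \tag{14}$$

Fix $t$ and an integer $m\ge1$. Let $N_0\subseteq[t-1]$ index the earlier packets held by user $t$, and let $N_1,\dots,N_m$ be independent sets with the same law. Put $T_0=X_{N_0}$. For $1\le a\le m$, sample a new copy of $(X_1,\dots,X_{t-1})$ from its conditional law given $Y_{t-1}$, and let $T_a$ be its restriction to $N_a$. Then $T_0,\dots,T_m$ are conditionally independent given $Y_{t-1}$, and $X_t$ is independent of $(Y_{t-1},T_0,\dots,T_m)$. Write $T=(T_1,\dots,T_m)$.

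Giving user $t$ all later packets can only help it. Given those packets, $Y_n$ and $Y_t$ determine each other. Therefore

$$\delta_t\le I(X_t;Y_t,T_0)\le I(X_t;Y_t,T)+I(X_t;T_0\mid Y_t,T). \tag{15}$$

The pairs $(X_t,Y_t)$ and $(X_t,Y_{t-1})$ determine each other, so the $T_a$ are conditionally independent given $(X_t,Y_t)$. The first term on the right of (15) is thus at most

$$I(X_t;Y_t)+\sum_{a=1}^mI(X_t;T_a\mid Y_t)\le\sum_{a=1}^mI(X_t;Y_t,T_a).$$

The triple $(X_t,Y_t,T_a)$ has the same law as $(X_t,Y_t,X_{N_a})$. The last sum therefore has expectation $m\eta_t$.

The second term on the right of (15) is at most

$$I(X_t,Y_t;T_0\mid T)=I(Y_{t-1};T_0\mid T).$$

The map that produces $Y_{t-1}$ was chosen independently of $N_0,\dots,N_m$. These sets are therefore exchangeable in the quantities

$$\alpha_j=\mathbb E\big[I(Y_{t-1};T_0\mid T_1,\dots,T_j)\big],\qquad 0\le j\le m .$$

By the chain rule, $\sum_{j=0}^m\alpha_j\le\mathbb E[H(Y_{t-1})]\le r$. Conditional independence gives

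$$\alpha_j=\mathbb E\big[H(T_0\mid T_1,\dots,T_j)-H(T_0\mid Y_{t-1})\big],$$

which is non-increasing in $j$. Hence $\alpha_m\le r/(m+1)$.

Summing (15) over $t$ and using (14), we obtain

$$\mathbb E[g]\le\frac mq+\frac n{m+1}.$$

The choice $m=\lfloor\sqrt{nq}\rfloor$ gives $\mathbb E[g]\le2\sqrt{n/q}$. If all users decode with probability at least $1/2$, then $\mathbb E[g]\ge n/(2r)$, and so $r\ge\sqrt{nq}/4$. □

## References

[1] Y. Birk and T. Kol, "Informed-source coding-on-demand (ISCOD) over broadcast channels," in *Proc. IEEE INFOCOM*, 1998, pp. 1257–1264.

[2] Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol, "Index coding with side information," *IEEE Trans. Inf. Theory*, vol. 57, no. 3, pp. 1479–1494, 2011.

[3] X. Huang and S. El Rouayheb, "Index coding and network coding via rank minimization," in *Proc. IEEE Information Theory Workshop*, 2015, pp. 14–18.

[4] E. Asadi, S. Aziznejad, M. H. Amerimehr, and A. Amini, "A fast matrix completion method for index coding," in *Proc. EUSIPCO*, 2017.

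[5] G. R. Grimmett and C. J. H. McDiarmid, "On colouring random graphs," *Math. Proc. Cambridge Philos. Soc.*, vol. 77, pp. 313–324, 1975.

[6] B. Bollobás, "The chromatic number of random graphs," *Combinatorica*, vol. 8, pp. 49–55, 1988.

[7] R. M. Karp, "The probabilistic analysis of some combinatorial search algorithms," in *Algorithms and Complexity: New Directions and Recent Results*. Academic Press, 1976.

[8] D. Gamarnik, E. C. Kızıldağ, and L. Warnke, "Optimal hardness of online algorithms for large independent sets," arXiv preprint, 2025.

[9] I. Haviv and M. Langberg, "On linear index coding for random graphs," in *Proc. IEEE ISIT*, 2012, pp. 2231–2235.

[10] A. Golovnev, O. Regev, and O. Weinstein, "The minrank of random graphs," in *Proc. APPROX/RANDOM*, 2017, pp. 46:1–46:13.

[11] N. Alon, I. Balla, L. Gishboliner, A. Mond, and F. Mousset, "The minrank of random graphs over arbitrary fields," arXiv:1809.01873, 2018.

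[12] E. Lubetzky and U. Stav, "Non-linear index coding outperforming the linear optimum," in *Proc. IEEE FOCS*, 2007, pp. 161–168.

[13] H. Nagamochi and T. Ibaraki, "A linear-time algorithm for finding a sparse $k$-connected spanning subgraph of a $k$-connected graph," *Algorithmica*, vol. 7, pp. 583–596, 1992.

[14] D. R. Karger, "Random sampling and greedy sparsification for matroid optimization problems," *Math. Programming*, vol. 82, pp. 41–81, 1998.

[15] J. Edmonds, "Minimum partition of a matroid into independent subsets," *J. Res. Nat. Bur. Standards*, vol. 69B, pp. 67–72, 1965.

[16] Z. Zhang and R. W. Yeung, "On characterization of entropy function via information inequalities," *IEEE Trans. Inf. Theory*, vol. 44, no. 4, pp. 1440–1452, 1998.

[17] D. Brélaz, "New methods to color the vertices of a graph," *Commun. ACM*, vol. 22, no. 4, pp. 251–256, 1979.
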